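\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem Statement}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mils}{h_{\max}}
\newcommand{\Sg}{S_{\mathrm{greedy}}}

\title{A Projection Proof of the Approximation Ratio for\\
Myopic Bayesian Active Learning in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mussmann (2026) proved that greedy data selection for Bayesian linear
regression has risk at most $\mils+1/(1-1/e)$ times the optimum, where $\mils$
is the maximum initial leverage score. We give a short, self-contained proof
with the same constant. Subtracting a combination of unobserved label noises
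from the greedy estimation error makes it orthogonal to every label of the
optimal design. Cauchy--Schwarz then bounds the progress of one step, and one
integral comparison finishes the proof. We also replace the Hadamard
construction for tightness by a two-dimensional example, which raises the lower
bound from $(1+\mils)/5$ to any value below $1+\mils$.
\end{abstract}

\section{Introduction}

A myopic active learner always requests the label that lowers its risk the most
in the current round. In Bayesian linear regression this rule is the greedy
algorithm for $A/V$-optimal design. \citet{mussmann} determined the cost of
myopia up to a constant factor: the worst ratio of greedy to optimal risk is
linear in the maximum initial leverage score (MILS).

The upper bound in that paper has four stages. It proves a trace inequality,
combines it with the Sherman--Morrison formula to bound the submodularity ratio
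of the reciprocal risk, imports the greedy guarantee of \citet{das2018}, and
linearizes the result with a separate calculus proposition. The lower bound uses
Hadamard matrices and a transcendental inequality whose last step is checked
numerically. We know of no other proof of either bound.

This paper makes two contributions.
\begin{itemize}
\item \textbf{A direct proof of the risk guarantee.} We treat the risk as the
squared distance from the parameter to the span of the labels. The proof then
consists of two squared-norm computations, Cauchy--Schwarz and an integral
comparison. It needs no matrix inequality, update formula or result on
submodularity.
\item \textbf{A smaller and sharper hard instance.} Copies of three vectors in
the plane give ratios arbitrarily close to $1+\mils$. The guarantee is therefore
tight up to an \emph{additive} $0.582$.
\end{itemize}

Section~\ref{sec:problem} fixes notation and Section~\ref{sec:background}
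reviews the model and earlier work. The main theorem is proved in
Section~\ref{sec:upper}. Sections~\ref{sec:lower} and~\ref{sec:example} concern
tightness.

\section{Problem Statement}
\label{sec:problem}

\begin{problem}
The input consists of vectors $v_1,\dots,v_n\in\R^d$, a symmetric positive
definite matrix $\Lambda\in\R^{d\times d}$ and an integer $1\le k\le n$. Among
the $k$-element sets $S\subseteq[n]$, minimize the risk
\[
f(S)=\tr(A_S^{-1}),\qquad\text{where } A_S=\Lambda+\sum_{i\in S}v_iv_i^\top .
\]
\end{problem}

Let $S^\star$ be a minimizer. The MILS is
$\mils=\max_i v_i^\top\Lambda^{-1}v_i$.

\subsection{Greedy Algorithm}

Put $S_0=\emptyset$. For $0\le t<k$, obtain $S_{t+1}$ from $S_t$ by adding an
index $i\notin S_t$ with the smallest value of $f(S_t\cup\{i\})$. The output is
$\Sg=S_k$. All results below hold however ties are resolved.

\section{Background and Related Work}
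\label{sec:background}

\subsection{Bayesian Linear Regression}

Let $\theta\sim\mathcal N(0,\Lambda^{-1})$ and
$\varepsilon_1,\dots,\varepsilon_n\sim\mathcal N(0,1)$ be independent. The labels
are $y_i=v_i^\top\theta+\varepsilon_i$, so
\begin{equation}
\label{eq:variance}
\E[y_i^2]\le 1+\mils .
\end{equation}
For random vectors write $\langle X,Y\rangle=\E[X^\top Y]$ and
$\|X\|^2=\langle X,X\rangle$. The Euclidean norm is $|\cdot|$. Let
$W_S=\{\sum_{i\in S}y_iw_i : w_i\in\R^d\}$ be the space of linear estimators
based on $S$, and let $u_S$ be the component of $\theta$ orthogonal to $W_S$. The
risk is the least mean squared error of such an estimator:
\begin{equation}
\label{eq:distance}
f(S)=\min_{X\in W_S}\|\theta-X\|^2=\|u_S\|^2=\langle u_S,\theta\rangle .
\end{equation}
This is the textbook meaning of $f$ \citep{chaloner}. To check it, note that
\[
\theta-A_S^{-1}\sum_{i\in S}y_iv_i
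=A_S^{-1}\Bigl(\Lambda\theta-\sum_{i\in S}\varepsilon_iv_i\Bigr).
\]
The vector in parentheses has covariance matrix $A_S$, and its covariance with
$y_j$ is $v_j-v_j=0$ for $j\in S$. So the left side is $u_S$, and it has
covariance matrix $A_S^{-1}$.

\subsection{Submodularity and A/V-Optimal Design}

\citet{das2018} extended the greedy analysis of \citet{nemhauser} to
approximately submodular functions. \citet{bian} and \citet{chamon} obtained
guarantees of this kind for the risk reduction $f(\emptyset)-f(S)$.
\citet{mussmann} worked with $1/f$, identified the role of the MILS, and proved
Theorem~\ref{thm:upper} below. The inequality in our Lemma~\ref{lem:step} can
also be extracted from the matrix computations in that paper. Our contribution
to the upper bound is the derivation of this inequality and the direct passage
from it to the theorem.

\subsection{Greedy Approximation and Sensor Selection}

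Measuring greedy progress by the correlation between the residual and a
candidate is a standard device in Hilbert space approximation
\citep{devore,barron}, and inequality~\eqref{eq:gain} below is that device. The
closest argument of this type is the proof of Theorem~2.3 in \citet{barron}. It
estimates the competitor's error and the competitor's coefficients separately,
and has a factor $4$ in its conclusion. Subtracting noise lets us handle both in
one application of Cauchy--Schwarz.

The hard instance uses observations that are weak alone but strong together,
because a shared nuisance cancels. This effect is known from suppressor
variables in regression \citep{das2008}. \citet{ye} used it to show that greedy
sensor selection for Kalman filtering has an unbounded ratio. Here we tune it to
a prescribed MILS.

\section{Upper Bound}
\label{sec:upper}

Throughout this section, $h=\mils$ and $r_t=f(S_t)/f(S^\star)$. The sequence
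$r_t$ is non-increasing by~\eqref{eq:distance}. The following lemma says that it
falls quickly while it is large.

\begin{lemma}
\label{lem:step}
For $0\le t<k$, we have $\;r_t(r_t-1)\le k(1+h)(r_t-r_{t+1})$.
\end{lemma}

The proof is in Section~\ref{sec:step}. We first deduce the main result.

\begin{theorem}[{\citealp[Theorem 1]{mussmann}}]
\label{thm:upper}
For every problem,
\[
\frac{f(\Sg)}{f(S^\star)}\le\mils+\frac1{1-1/e}.
\]
\end{theorem}

\begin{proof}
Let $C=1/(1-1/e)$, so that $\int_{C-1}^C ds/s=1$. If $r_k>C+h$, then
\begin{equation}
\label{eq:integral}
\frac1{1+h}
\le\sum_{t=0}^{k-1}\frac{r_t-r_{t+1}}{r_t(r_t-1)}
<\int_{C+h}^\infty\frac{dr}{r(r-1)}
=\int_{C-1}^{C}\frac{ds}{s+h}
\le\int_{C-1}^{C}\frac{s^{-1}+h}{(1+h)^2}\,ds
=\frac1{1+h},
\end{equation}
a contradiction. The first inequality is Lemma~\ref{lem:step}, summed over $t$.
The second holds because the sum is a lower Riemann sum on $[r_k,r_0]$. The next
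two integrals both equal $\ln\frac{C+h}{C+h-1}$. The last inequality is
$(s+h)(s^{-1}+h)\ge(1+h)^2$, which follows from $s+s^{-1}\ge2$.
\end{proof}

The exponential form of the bound \citep[Corollary 1]{mussmann} is contained in
the same display. Whenever $r_k>1$, the first two steps of~\eqref{eq:integral},
with lower limit $r_k$, give $\frac1{1+h}\le\ln\frac{r_k}{r_k-1}$. This
rearranges to $1/r_k\ge1-e^{-1/(1+h)}$.

\subsection{Proof of Lemma~\ref{lem:step}}
\label{sec:step}

\begin{proof}
Let $u=u_{S_t}$ be the current error and let $T=S^\star\setminus S_t$. Put
$c_i=\E[y_iu]\in\R^d$, which is zero for $i\in S_t$.

For any $i\in T$, greedy could observe $y_i$ and add $y_ic_i/(1+h)$ to its
estimate. Hence, by \eqref{eq:distance} and~\eqref{eq:variance},
\begin{equation}
\label{eq:gain}
f(S_{t+1})\le\Bigl\|u-\frac{y_ic_i}{1+h}\Bigr\|^2
\le f(S_t)-\frac{|c_i|^2}{1+h}.
\end{equation}

Now cancel these correlations with noise, by setting
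\[
z=u-\sum_{i\in T}\varepsilon_ic_i .
\]
Since $\E[y_j\varepsilon_i]=\mathbf 1[i=j]$, we have $\E[y_jz]=0$ for every
$j\in S^\star$. Thus $z\perp W_{S^\star}$. The noises $\varepsilon_i$ with
$i\in T$ are independent of $(\theta,u)$, so
\[
\langle z,u_{S^\star}\rangle=\langle z,\theta\rangle=\langle u,\theta\rangle=f(S_t)
\qquad\text{and}\qquad
\|z\|^2=f(S_t)+\sum_{i\in T}|c_i|^2 .
\]
By Cauchy--Schwarz, \eqref{eq:gain} and $|T|\le k$,
\[
f(S_t)^2\le\|u_{S^\star}\|^2\|z\|^2
\le f(S^\star)\Bigl(f(S_t)+k(1+h)\bigl(f(S_t)-f(S_{t+1})\bigr)\Bigr).
\]
Dividing by $f(S^\star)^2$ proves the lemma.
\end{proof}

\section{Lower Bound}
\label{sec:lower}

The coefficient of $\mils$ in Theorem~\ref{thm:upper} cannot be reduced, even in
the plane.

\begin{theorem}
\label{thm:lower}
Let $d\ge2$ and $h>0$.
\begin{enumerate}
\item[(a)] For every $\rho<1+h$, some $d$-dimensional problem with $\mils=h$ has
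$f(\Sg)/f(S^\star)>\rho$.
\item[(b)] If $h\ge2$ and $\rho<(1+h)/3$, then such a problem exists for every
even budget $k\ge2$, with $n=2k$ vectors.
\end{enumerate}
\end{theorem}

Theorem~2 of \citet{mussmann} gives the ratio $(1+h)/5$ with $\mils=\max(h,4)$,
$k=d$ and $n=2d$, whenever $d\ge4$ is the order of a Hadamard matrix. Such orders
are even, so that theorem follows from part~(b) applied to $\max(h,4)$.

The instance has $\Lambda=\operatorname{diag}(1,M,\dots,M)$ with $M$ large, an
even budget $k$, and the vectors
\begin{equation}
\label{eq:instance}
\begin{aligned}
&\bigl(\sqrt b,\;0,\;0,\dots,0\bigr)
&&\text{($k$ copies, the \emph{decoys})},\\
&\bigl(\sqrt a,\;\pm\sqrt{M(h-a)},\;0,\dots,0\bigr)
&&\text{($k/2$ copies of each sign, the \emph{signed vectors})}.
\end{aligned}
\end{equation}
Almost all of the risk comes from $\theta_1$. A single signed vector sees
$\theta_1$ through extra noise caused by $\theta_2$, so for suitable $a$ and $b$
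greedy prefers a decoy in every round. When both signs are chosen, the extra
noise cancels. The proof is in Appendix~\ref{app:lower}.

\section{Illustrative Numerical Example}
\label{sec:example}

The smallest case of~\eqref{eq:instance} can be checked by hand. Take $k=2$,
$\Lambda=\operatorname{diag}(1,100)$, $v_1=v_2=(1,0)$, $v_3=(2,20)$ and
$v_4=(2,-20)$, so that $\mils=8$. Up to symmetry, the risks are as follows.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$S$ & $\{1\}$ & $\{3\}$ & $\{1,2\}$ & $\{1,3\}$ & $\{3,4\}$\\
\midrule
$f(S)$ & $51/100$ & $101/180$ & $103/300$ & $253/700$ & $101/900$\\
rounded & $0.510$ & $0.561$ & $0.343$ & $0.361$ & $0.112$\\
\bottomrule
\end{tabular}
\end{center}
Greedy returns $\{1,2\}$ and the optimum is $\{3,4\}$. The ratio is
$309/101>3$, compared with $(1+\mils)/5=1.8$.

\section{Discussion}
\label{sec:discussion}

For each $h>0$, the supremum of the ratio over problems with $\mils=h$ lies
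between $h+1$ and $h+1.582$. We do not determine its exact value.

The proof also explains why the MILS appears. It enters only
through~\eqref{eq:variance}, where $1+\mils$ is the largest variance of a label
in units of the noise variance. Beyond~\eqref{eq:distance},
Section~\ref{sec:upper} never uses that the labels are linear in $\theta$. It
applies unchanged to any square-integrable target $\theta$ and labels
$y_i=m_i+\varepsilon_i$, provided that $\E[m_i^2]\le h$, the noise is independent
of $(\theta,m_1,\dots,m_n)$, and $f$ is defined by~\eqref{eq:distance} with
$f(S^\star)>0$. This covers Gaussian process regression, as well as $V$-optimal
design with a singular test covariance.

\appendix

\section{Lower Bound Details}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In~\eqref{eq:instance}, take
\[
0<a<h,\qquad \frac a{1+h-a}<b\le h .
\]
The leverage scores are $b$ and $h$, so $\mils=h$. In terms of the independent
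standard normals $\theta_1$ and $\xi=\sqrt M\,\theta_2$, the two kinds of label are
\[
\sqrt b\,\theta_1+\varepsilon_i
\qquad\text{and}\qquad
\sqrt a\,\theta_1\pm\sqrt{h-a}\,\xi+\varepsilon_i .
\]
Hence the posterior variance $g(S)=(A_S^{-1})_{11}$ of $\theta_1$ does not depend
on $M$. Every other coordinate has prior variance $1/M$, so $f(S)\to g(S)$ as
$M\to\infty$.

Suppose that $S$ consists of $t<k$ decoys. Then $1/g(S)=1+tb$, and another decoy
raises $1/g$ by $b$. A signed vector raises it by only $a/(1+h-a)<b$, because its
label is $\sqrt a\,\theta_1$ plus noise of variance $1+h-a$ that is independent of
$\theta_1$ and of the earlier labels. These finitely many strict comparisons
carry over from $g$ to $f$ for large $M$, and then greedy selects the $k$ decoys.

If instead $S$ consists of the $k$ signed vectors, the off-diagonal entries of
$A_S$ cancel and $1/g(S)=1+ka$. Therefore
\[
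\liminf_{M\to\infty}\frac{f(\Sg)}{f(S^\star)}\ge\frac{1+ka}{1+kb}.
\]

For (a), choose $a$ so small that $1+h-a>\rho$, then $b$ so close to $a/(1+h-a)$
that $a/b>\rho$, and then $k$ large. For (b), take $a=h/2$ and $b=1$, which gives
\[
\frac{1+kh/2}{1+k}=\frac{1+h}{3}+\frac{(k-2)(h-2)}{6(1+k)}\ge\frac{1+h}3>\rho .
\qedhere
\]
\end{proof}

If the vectors are required to be distinct, keep one signed vector fixed and
multiply the others by distinct factors slightly below $1$. This preserves
$\mils=h$ and, by continuity, greedy's preference for decoys and the strict bound
on the ratio.

\end{document}
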